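# 1 Conditional Harmonic Mixing without Echoes

Claude

*Autonomous unpublished manuscript*

Conditional Harmonic Mixing (CHM) passes class posteriors along a directed graph, through a conditional probability matrix on each arc. One purpose of directing the arcs is to keep a node from hearing its own message back, yet on a graph with cycles this echo returns. We ask whether it can be removed, and at what cost. We show that exactly one continuous rule is conditional, harmonic and mixing, in senses made precise below. It averages the Bayes nets on the spanning forests of the graph, and it has no echo. We determine its complexity for every finite set of rational conditional matrices, square or rectangular: it takes polynomial time if long square products forget their middle factors, and it is #P-hard otherwise. The main step is of independent interest. On undirected graphs of maximum degree three, it is #P-hard to compute the probability that loop-erased random walk uses a given edge, or to compute the walk's expected length. Finally, we show that finding the predicted class is NP-hard, even when the evidence for one class exceeds that for the other by a nearly exponential factor.

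## 1.1 Introduction

In the CHM model of Burges and Platt [2006], an arc $e$ from node $j$ to node $i$ carries a column stochastic matrix $K_e$, and $j$ predicts that the posterior at $i$ is $K_eP_j$. Each unlabeled node adopts the mean of the predictions it receives. Allowing weights $w_e$ on the arcs, the equations are

$$\sum_{e:\,j\to i} w_e\,(P_i-K_eP_j)=0. \tag{1.1}$$

If every unlabeled node can be reached from a labeled one, there is a unique solution, and it is stochastic. With unit matrices it is the harmonic solution of Zhu et al. [2003].

### 1.1.1 Removing the Echo: Motivation

Burges and Platt motivate their directed arcs with a chain of three nodes, of which only the first is labeled. Whatever the third node knows came through the second, so the second should not consult it. They therefore drop the backward arc. Their nearest neighbour graphs have many cycles, however, and there the same objection applies.

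**Observation:** If an arc leaving node $j$ lies on a cycle, then the CHM posterior at $j$ can depend on the matrix on that arc.

To see this, take two classes, give every labeled node class 1, and use unit matrices. Class 2 then has probability zero everywhere. Now let the chosen arc send both classes to class 2. By Eq. (1.1), class 2 acquires positive probability at the head of the arc and at every node downstream, including $j$.

We call a rule *echo-free* if each posterior is an average of predictions carried from the labels along simple paths, with weights that do not depend on the matrices. Is there a canonical echo-free version of CHM? If so, can it too be computed efficiently? Theorem 2 answers the first question, and Theorems 3 to 5 answer the second.

### 1.1.2 Related Work

For unit matrices, the expression of the harmonic solution as an average over spanning forests goes back to Kirchhoff (see Pitman and Tang [2018]). Fita Sanmartín et al. [2019, 2021] develop it for semi-supervised learning. Meilă and Jaakkola [2006] average tree-structured Bayes nets using determinants. Their variables are all observed, whereas the classes at our unlabeled nodes are hidden. Jaquard et al. [2024] transport complex phases along random forests, admitting cycles in order to reproduce the solution of a linear system.

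A path in a random spanning forest has the law of loop-erased random walk (Pemantle [1991], Wilson [1996]). On directed graphs, deciding whether this path can use a given arc is the two disjoint paths problem, which is NP-complete (Fortune et al. [1980]). That argument fails on undirected graphs, where the decision problem is easy (Shiloach [1980]). On such graphs the difference between the probabilities of crossing an edge in its two directions is an electrical current (Lyons and Peres [2016]). Kenyon and Wilson [2015] compute the individual probabilities in planar settings. We know of no earlier hardness result for these probabilities, or for the mean length, on undirected graphs. The full law of the length is evidently hard, since it counts Hamiltonian paths, but this does not settle the mean.

Bagan et al. [2013] classify the regular languages for which one can efficiently find a simple path spelling a word of the language. Theorem 4 is an analogue for a weighted counting problem. Its criterion is a form of local triviality of semigroups (Pin [1986]), and the trace argument in its proof is Kaplansky's (see Radjavi and Rosenthal [2000]). We also use the classical expansion of trees around a fixed forest (Moon [1970]) and the forbidden pairs of Gabow et al. [1976].

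## 1.2 Mixing Rules

A *model* $G$ has labeled nodes $\mathcal L$ and unlabeled nodes $\mathcal U$, and node $i$ has $M_i$ classes. Each labeled node holds a fixed stochastic vector. An arc $e:j\to i$ has $i\in\mathcal U$ and $j\ne i$, and each ordered pair has at most one arc. The arc carries a weight $w_e\ge0$ and an $M_i\times M_j$ column stochastic matrix $K_e$. Arcs of weight zero are regarded as absent, as are labeled nodes with no arcs.

The model is *label-connected* if every unlabeled node is reachable from $\mathcal L$. A *rule* assigns stochastic vectors $P(G)=(P_i)$, extending the labels, to every label-connected model. It is *continuous* if $P(G)$ is continuous in the weights on such models.

### 1.2.1 Three Requirements

For an arc $e$ into node $v$, let $G|e$ be the model in which all other arcs into $v$ are deleted. Call $e$ *admissible* if $G|e$ is label-connected. The backward arc in the three-node chain is not admissible. We make one requirement for each word in the name of CHM.

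- **Conditional.** If $e:j\to i$ is the only arc into $i$, then $P_i=K_eP_j$.
- **Harmonic.** If all matrices are unit matrices, then $P$ solves Eq. (1.1).
- **Mixing.** For each $v\in\mathcal U$, we have $P(G)=\sum_e\alpha_eP(G|e)$, summed over the admissible arcs into $v$. The $\alpha_e$ are nonnegative, sum to one, and depend only on the weighted graph.

The last requirement says that listening to several neighbours amounts to averaging the models in which one of them is chosen.

### 1.2.2 The Forest Rule

A *forest* $F$ of $G$ chooses one incoming arc for each unlabeled node, without creating a cycle. For any set of arcs, let $w(\cdot)$ be the product of their weights, and put $Z(G)=\sum_Fw(F)$. Then $Z(G)>0$ exactly when $G$ is label-connected.

Each forest is a Bayes net. It contains a unique path $\gamma_i$ from $\mathcal L$ to $i$, and its marginal $P_i(F)$ is obtained by applying the matrices along $\gamma_i$ to the label. The *forest rule* is

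$$P^*(G)=\frac1{Z(G)}\sum_F w(F)\,P(F). \tag{1.2}$$

It is echo-free by construction.

Define a matrix $\Delta$, indexed by $\mathcal U$, by letting $\Delta_{ii}$ be the total weight entering $i$ and $\Delta_{ij}=-w_{j\to i}$. Write $\Delta[B]$ for its principal submatrix on $B$. We use the following standard facts.

**Theorem 1** (matrix-tree theorem; see Chaiken [1982], Pitman and Tang [2018]):

(a) $\det\Delta[B]$ is the total weight of the acyclic choices of one incoming arc for each node of $B$.

(b) For distinct $a,c\in B$, the $(c,a)$ entry of the adjugate of $\Delta[B]$ is $\sum_\eta w(\eta)\det\Delta[B\setminus\eta]$, summed over the simple paths $\eta$ from $a$ to $c$ within $B$.

(c) With unit matrices, $P^*$ solves Eq. (1.1).

## 1.3 Echo-Free Models

### 1.3.1 A Simple Model

Take the 3-point graph of Burges and Platt, with unit weights. Node 3 has label $Q$ and points to nodes 1 and 2, which point to each other. Write $K_{ij}$ for the matrix on $j\to i$. There are three forests, and

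$$P_1^*=\tfrac23K_{13}Q+\tfrac13K_{12}K_{23}Q.$$

Solving Eq. (1.1) instead gives

$$P_1=\tfrac34\left(I-\tfrac14K_{12}K_{21}\right)^{-1}P_1^*. \tag{1.3}$$

So CHM sends the echo-free answer around the cycle a geometrically distributed number of times. This can change the decision. Let $Q=(0.6,0.4)$, let $K_{21}$ send both classes to class 2, and let the other matrices be unit matrices. Then $P_1^*=(0.6,0.4)$, while $P_1=(0.45,0.55)$.

### 1.3.2 A General Uniqueness Proof

**Theorem 2:** The forest rule is the only continuous rule that is conditional, harmonic and mixing.

**Proof:**

1. **The forest rule has these properties.**

   Continuity is clear. A node's only incoming arc belongs to every forest, so the rule is conditional. It is harmonic by Theorem 1(c). Grouping the forests by their arc into $v$ shows that it is mixing, with $\alpha_e=Z(G|e)/Z(G)$.

2. **Assume that $P$ is any rule with these properties. Then for every $v\in\mathcal U$,**

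   $$Z(G)P(G)=\sum_{e\text{ into }v}Z(G|e)\,P(G|e), \tag{1.4}$$

   **where inadmissible arcs contribute zero.**

   2.1. Suppose first that each $k\in\mathcal U$ has a private label, meaning a labeled node $\hat k$ whose only arc goes to $k$. Since the $\alpha_e$ depend only on the weighted graph, we may determine them using unit matrices and a separate class for each labeled node.

   2.2. Let $h_j$ solve the harmonic equations on $\mathcal U\setminus\{v\}$, with these labels and with $h_v=0$. In $G|e$, the posterior at any $k\neq v$ is $h_k+(1-\|h_k\|_1)P_v$. If $e$ has tail $j$, then $P_v=P_j$, and so $P_v(G|e)=h_j/\|h_j\|_1$.

   2.3. These vectors are linearly independent. Indeed, for $j,k\in\mathcal U\setminus\{v\}$,

   $$h_j(\hat k)=\big(\Delta[\mathcal U\setminus\{v\}]^{-1}\big)_{jk}\,w_{\hat k\to k},$$

   which is an invertible matrix. The labeled tails give distinct coordinate vectors that vanish on all these $\hat k$. Hence $P_v(G)=\sum_e\alpha_eP_v(G|e)$ determines the $\alpha_e$. Both rules are harmonic, so the $\alpha_e$ are those of step 1, and Eq. (1.4) holds.

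   2.4. For general $G$, attach private labels with weight $\varepsilon$ and let $\varepsilon\to0$. Terms whose limiting model is label-connected converge by continuity. In every other term, $Z$ tends to zero and the posteriors stay bounded.

3. **$P=P^*$.**

   Apply Eq. (1.4) at each unlabeled node in turn. The models that remain are the forests, with $Z(F)=w(F)$. On a forest, the conditional requirement forces the Bayes net marginals. ■

Three remarks follow.

1. CHM is continuous, conditional and harmonic, so the requirement it fails is mixing.
2. The forest posteriors are the marginals of an explicit joint distribution, whether or not the matrices are consistent: draw a forest, then draw the classes down its trees.
3. If some assignment satisfies $P_i=K_eP_j$ on every arc, then both rules return it.

We can also say exactly when the remedy of dropping arcs recovers the forest rule.

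**Proposition 1:** Fix a label-connected weighted graph. There are new nonnegative, label-connected weights for which CHM equals the original forest rule, for all matrices and labels, if and only if the admissible arcs form no cycle.

**Proof:** Suppose they form no cycle. Every choice of admissible arcs is then a forest, so the nodes choose independently. For an admissible arc $j\to i$, the vector $P_j(F)$ is independent of the choice at $i$. Taking expectations gives Eq. (1.1) on the admissible arcs.

Conversely, suppose new weights exist, and apply the test in the Observation to an arc $e:j\to i$. Class 2 has positive probability at $i$ under the forest rule exactly when $e$ is admissible, and under CHM exactly when its new weight is positive. So the retained arcs are the admissible ones. If $e$ lay on a cycle of them, CHM would give class 2 positive probability at $j$. The forest rule gives zero, since no simple path ending at $j$ uses $e$. ■

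With the labels merged into one entry node, these are the reducible flow graphs of Hecht and Ullman [1974]. The 3-point graph is already not among them.

## 1.4 The Cost of a Single Conditional

An *undirected model* comes from an undirected graph by replacing each edge with two opposite arcs of equal weight, omitting arcs into labeled nodes. The two arcs may carry different matrices. With one labeled node $t$, the forests are the spanning trees, and $\gamma_s$ is the tree path between $t$ and $s$.

Given distinct nodes $s,t$ and an edge $e$, let $T(G)$ count the spanning trees whose $s$–$t$ path contains $e$. Let $\Lambda(G)$ be the sum of the lengths of that path over all spanning trees. Hardness is always under polynomial time Turing reductions.

**Theorem 3:** On connected simple undirected graphs of maximum degree three, computing $T$ is #P-hard, and so is computing $\Lambda$. For any fixed rational square stochastic matrix $K\ne I$, computing the forest rule on these graphs is #P-hard, with unit weights, one labeled node, $K$ on one arc, and unit matrices elsewhere.

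**Proof:** We reduce from counting the perfect matchings of a simple graph $H$ on an even number $n$ of vertices, which is #P-complete (Valiant [1979]). We use Cayley's formula in the following form (Moon [1970]). If $k\ge1$ vertices have positive integer masses $x_a$, and each pair $a,b$ is joined by $x_ax_b$ edges, then there are $(\prod_a x_a)(\sum_a x_a)^{k-2}$ spanning trees.

1. **Construction of a multigraph $G_{m,z}$, for positive integers $m,z$.**

   Take the vertices of $H$ and four new vertices $s,t,u,v$. Give $s$ mass $m$ and all others mass one, so that the total mass is $Y=m+n+3$. Join each pair $a,b$ by $x_ax_b$ *plain* edges. Add $z$ *extra* edges for each edge of $H$. Let $e$ be the edge $uv$.

2. **For a spanning forest $F$ of $H$, let $n_1,\dots,n_c$ be its component sizes, so that $c=n-|F|$. Let $\sigma_j(F)$ be their $j$th elementary symmetric polynomial. Then**

   $$\frac{T(G_{m,z})}{2m}=\sum_F z^{|F|}\Big(\prod_{b=1}^c n_b\Big)\sum_{j=0}^c j!\,\sigma_j(F)\,Y^{c-j}. \tag{1.5}$$

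   2.1. The extra edges of a spanning tree project to a spanning forest $F$ of $H$, and each $F$ has $z^{|F|}$ lifts. Contract its components to blocks of masses $n_b$. The plain edges of the tree form a spanning tree of the contracted graph, which again has the form in Cayley's formula.

   2.2. Suppose that the $s$–$t$ path uses $e$ and visits a given set $J$ of $j$ blocks. There are $2(j+1)!$ ways to order these blocks together with $e$ and to orient $e$. There are then $m\prod_{b\in J}n_b^2$ choices for the edges of the path.

   2.3. Contract the path as well. It has mass $Y-\sum_{b\notin J}n_b$, so the number of ways to complete the tree is

   $$\Big(Y-\sum_{b\notin J}n_b\Big)\Big(\prod_{b\notin J}n_b\Big)Y^{c-j-1}.$$

   2.4. With $\sigma_{c+1}=0$, we have

   $$\sum_{|J|=j}\Big(\prod_{b\in J}n_b\Big)\Big(Y-\sum_{b\notin J}n_b\Big)=Y\sigma_j-(j+1)\sigma_{j+1}.$$

   Each lift of $F$ therefore contributes

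   $$2m\Big(\prod_b n_b\Big)\sum_{j=0}^c(j+1)!\,Y^{c-j-1}\big(Y\sigma_j-(j+1)\sigma_{j+1}\big).$$

   In this sum, $\sigma_jY^{c-j}$ has coefficient $(j+1)!-j\cdot j!=j!$, which proves Eq. (1.5).

3. **$T$ is #P-hard on multigraphs.**

   The right side of Eq. (1.5) is a polynomial of degree at most $n$ in each of $z$ and $Y$. Its values for $1\le m,z\le n+1$ determine it. Divide the coefficient of $z^{n/2}Y^{n/2-j}$ by $j!$, multiply by $(-1)^j$, and sum over $0\le j\le n/2$. The result is

   $$\sum_{|F|=n/2}\ \prod_b n_b(1-n_b).$$

   Forests with an isolated vertex contribute zero. A forest with $n/2$ components and no isolated vertex is a perfect matching, and contributes $(-2)^{n/2}$. So this sum gives the number of perfect matchings.

4. **Simple graphs of maximum degree three suffice.**

   Given a multigraph $G=(V,E)$ as above, replace each vertex of degree $d$ by a path on $d$ nodes, attaching one original edge to each node. Take the new $s$ and $t$ on the paths that replace the old ones. This gives a simple graph $G'$ of maximum degree three. Form $G'_\ell$ by subdividing each original edge into $\ell$ pieces, and mark one piece of $e$.

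   A spanning tree of $G'_\ell$ consists of a spanning tree $\tau$ of $G'$, together with a choice of one missing piece on each original edge outside $\tau$. Hence $T(G'_\ell)$ is a polynomial in $\ell$. The exponent contributed by $\tau$ is at most $|E|-|V|+1$, with equality exactly when $\tau$ contains all the replacement paths. Such trees correspond to the spanning trees of $G$. The coefficient of $\ell^{|E|-|V|+1}$ is therefore $T(G)$, and interpolation recovers it.

5. **$\Lambda$ is #P-hard on these graphs.**

   Let $G_2$ be $G$ with $e$ subdivided once. A tree containing $e$ gives one tree of $G_2$, in which the path is longer by one exactly when it uses $e$. A tree avoiding $e$ gives two trees with unchanged path. Thus

   $$T(G)=\Lambda(G_2)-\Lambda(G)-\Lambda(G-e),$$

   where the last term is zero if $G-e$ is disconnected.

6. **The forest rule is #P-hard.**

   Label $t$ with a coordinate vector $Q$ such that $KQ\ne Q$, and put $K$ on one arc of $e$. Then $P_s^*=Q+p(KQ-Q)$, where $p$ is the probability that $\gamma_s$ uses this arc. The values of $p$ for the two directions sum to $T(G)/Z(G)$, and $Z(G)$ is a determinant. ■

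The ratios $T/Z$ and $\Lambda/Z$ are the edge probability and the expected length of loop-erased random walk from $s$ to $t$, so both are #P-hard.

The next two sections use the usual series and parallel laws, in this form.

**Lemma 1:** Replace an edge by $k$ internally disjoint paths, each with $\ell$ edges of unit weight. The tree path between two original nodes then has the same law, on the original graph, as if that edge had weight $k/\ell$.

**Proof:** A spanning tree contains either one of the $k$ paths in full, or none, and it misses exactly one edge of each other path. The two cases arise in $k\ell^{k-1}$ and $\ell^k$ ways. They correspond to the presence and absence of the original edge. ■

## 1.5 Tying the Conditionals

Burges and Platt regularize CHM by sharing a few matrices among many arcs. Accordingly, fix a finite set $\mathcal K$ of rational column stochastic matrices of any shapes. It need not contain a unit matrix. Let $S_M$ be the semigroup of nonempty products of members of $\mathcal K$ that have shape $M\times M$. Call $\mathcal K$ *forgetful* if, for every $M$,

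$$UXV=UX'V \tag{1.6}$$

whenever $X,X'\in S_M$ and each of $U,V$ is a product of $M$ members of $S_M$.

**Theorem 4:** Consider models with rational weights and labels, and with all matrices in $\mathcal K$.

(a) If $\mathcal K$ is forgetful, then the forest rule can be computed exactly in polynomial time.

(b) Otherwise it is #P-hard, even with unit weights and one labeled node. If all members of $\mathcal K$ are square, this holds on undirected graphs of maximum degree three.

We need two algebraic facts.

**Lemma 2:** If Eq. (1.6) fails in $S_M$, then either

(i) some member of $S_M$ has an eigenvalue that is neither zero nor a root of unity, or

(ii) there are $E,X\in S_M$ with $E^2=E$ and $EXE\ne E$.

**Proof:** Assume that neither holds.

1. **The trace is constant on $S_M$.**

   Each $A\in S_M$ has bounded powers, so its eigenvalues of modulus one have trivial Jordan blocks. Since (i) fails, some power $E$ of $A$ is idempotent. The identity $EAE=E$ then shows that the nonzero eigenvalues of $A$ equal one, so $\operatorname{tr}A=\operatorname{rank}E$. Any two idempotents satisfy $EE'E=E$ and $E'EE'=E'$, so their ranks agree.

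2. **Let $R$ be the linear span of the differences of members of $S_M$. Every product of $M$ members of $R$ is zero.**

   The space $R$ is closed under multiplication, and its members have trace zero. Thus all powers of each member have trace zero, and each member is nilpotent. By Levitzki's theorem, a semigroup of nilpotent matrices can be made simultaneously strictly triangular (Radjavi and Rosenthal [2000]).

3. **Eq. (1.6) holds.**

   Fix an idempotent $E\in S_M$. Since (ii) fails, $ERE=0$. Write each factor of $U$ and $V$ as $E$ plus a member of $R$, and expand $U(X-X')V$. By step 2, a nonzero term must contain an $E$ on each side of $X-X'$. The product between the nearest two such factors lies in $R$, so that term vanishes too. ■

Call two class numbers $M,M'$ *linked* if they are equal, or if $\mathcal K$ has products of both shapes $M\times M'$ and $M'\times M$. This is an equivalence relation.

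**Lemma 3:** If $\mathcal K$ is forgetful, there is a constant $r$ with the following property. Two products of more than $2r$ members of $\mathcal K$, in each of which all dimensions are linked, are equal if their first $r$ factors agree and their last $r$ factors agree.

**Proof:** If $W$ is a product of at least $2M+1$ members of $S_M$, write $W=UX_0V$ as in Eq. (1.6). For every $X\in S_M$,

$$WXW=U(X_0VXUX_0)V=W.$$

Suppose $b$ dimensions occur in $\mathcal K$, the largest being $M^*$, and put $r=b(2M^*+1)$. Any $r$ consecutive factors meet some dimension at least $2M^*+2$ times. So the common initial factors contain a block $W\in S_M$ of the kind just considered, and the common final factors contain such a block $W'\in S_{M'}$.

It remains to compare $WCW'$ and $WC'W'$, where $C,C'$ are products of shape $M\times M'$. Choose a product $A$ of shape $M'\times M$. Then

$$WCW'=WC\,\big[W'(AWC')W'\big]=\big[W(CW'A)W\big]\,C'W'=WC'W'. \qquad ■$$

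**Proof of Theorem 4:**

1. **Assume that $\mathcal K$ is forgetful.**

   1.1. By Theorem 1(a), a simple path $\gamma$ from $\mathcal L$ to $i$ equals $\gamma_i$ with probability

   $$w(\gamma)\det\Delta[\mathcal U\setminus\gamma]\,/\det\Delta. \tag{1.7}$$

   1.2. Group the unlabeled nodes according to the linkage of their class numbers. A path cannot return to a group it has left. So the groups can be ordered to make $\Delta$ block triangular, and the determinants in Eq. (1.7) factor over the groups.

   1.3. Form the *skeleton* of $\gamma$ as follows. In each group where $\gamma$ has more than $2r$ internal arcs, record only the first $r$ and last $r$ of them, leaving a gap. Record all other arcs. A skeleton has a bounded number of arcs, so there are polynomially many skeletons. By Lemma 3, the skeleton determines the matrix product along $\gamma$. We evaluate it by filling each gap with any product of the right shape.

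   1.4. Sum the numerator of Eq. (1.7) over the paths with a given skeleton. The result is the weight of the recorded arcs, times one factor for each group. For a group without a gap, this factor is a principal minor. For a group with a gap from $a$ to $c$, it is the adjugate entry in Theorem 1(b), where $B$ is the group with all recorded nodes other than $a,c$ removed. Summing over skeletons proves (a).

2. **Assume that Eq. (1.6) fails in $S_M$.** Take an instance of Theorem 3 with $N$ nodes, give each node $M$ classes, and label $t$.

   2.1. We can place any $A\in S_M$ on an edge. Write $A$ as a product of $\ell$ members of $\mathcal K$. If they are square, subdivide the edge into $\ell$ pieces and assign the factors so that the product in either direction is $A$. By Lemma 1, the edge acts with weight $1/\ell$. Otherwise, replace each of its arcs by a separate directed path carrying the factors. Each new node has one incoming arc, so the forests correspond bijectively and the edge acts with weight one.

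   2.2. In case (i) of Lemma 2, let $\lambda^\top A=\theta\lambda^\top$, with $\lambda\neq0$ and with $\theta$ neither zero nor a root of unity. Choose a coordinate vector $Q$ with $\lambda^\top Q\ne0$ as the label, and place $A^n$ on every edge. All edges act with equal weight, so

   $$\frac{\lambda^\top P_s^*}{\lambda^\top Q}=\sum_{k=1}^{N-1}\Pr(|\gamma_s|=k)\,\theta^{nk},$$

   with lengths measured in the original graph. For $n=1,\dots,N-1$, this is a nonsingular Vandermonde system over the fixed number field $\mathbb Q(\theta)$. Solving it gives the law of $|\gamma_s|$, and hence $\Lambda$.

   2.3. In case (ii), place $EXE$ on $e$ and $E$ on all other edges. Choose a coordinate vector $Q$ with $EXEQ\ne EQ$ as the label. Then

   $$P_s^*=EQ+\Pr(e\in\gamma_s)\,(EXEQ-EQ).$$

   The other edges act with a common weight, which we scale to one, and $e$ then acts with a known weight $c$. Thus $\Pr(e\in\gamma_s)=cT/Z_c$, where the weighted tree sum $Z_c$ is a determinant. This gives $T$.

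   In either case, Theorem 3 proves (b). ■

For two classes, the only tractable nonempty sets allowed by the theorem are $\{I\}$ and the sets of rank one matrices. To see this, note that a second eigenvalue other than 0 or 1 gives an invertible $A$ with $A^2\ne A$, which violates Eq. (1.6). Also, if $I\in\mathcal K$, then Eq. (1.6) forces every member to equal $I$.

## 1.6 Classification

In applications one may want only the predicted class. Fix a rational $0<\theta<1$, and put the matrix

$$K_\theta=\frac12\begin{pmatrix}1+\theta&1-\theta\\1-\theta&1+\theta\end{pmatrix}$$

on every arc. With one labeled node of each class, the margin at $s$ is $\mu_1-\mu_2$, where

$$\mu_a=\mathbf E\big[\theta^{|\gamma_s|}\,\mathbf 1\{\gamma_s\text{ starts at the label of class }a\}\big]$$

measures the evidence for class $a$.

**Theorem 5:** Fix $0<\varepsilon<1$. On undirected models of this kind, with $N$ nodes and unit weights, it is NP-hard to decide which of $\mu_1,\mu_2$ is larger, even when one is promised to exceed the other by a factor of $2^{N^{1-\varepsilon}}$.

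**Proof:** We use the following consequence of the PCP theorem (Feige [1998]). Consider formulas with $m$ clauses, each on three distinct variables, in which each variable occurs in at most five clauses. For some $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment fails at least $\delta m$ clauses.

1. **Construction of a weighted graph.**

   Take nodes $v_0,\dots,v_m$. For each literal of clause $k$, join $v_{k-1}$ to $v_k$ by a *rail* of five unit-weight edges. For each pair of contradictory literal occurrences, join an inner node of one rail to an inner node of the other by a *tie*. Each rail has four inner nodes and at most four conflicts, so the ties can be made disjoint. There are $q\le6m$ ties, and at most $21m$ edges.

   Fix an integer $D$ with $D^\delta\ge2^{24}$, and choose an integer $L=O(m)$ with $\theta^{L-5m}\le2^{-24m}$. Give each tie weight $D$ and length $L$. By Lemma 1, it can be realized by $DL$ unit-weight paths of length $L$.

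   Let $Z$ be the tree sum of the weighted graph, and let $\mu$ be the expectation of $\theta^{\text{length}}$ for the tree path from $v_0$ to $v_m$. Put $\mu^*=D^q\theta^{5m}/Z$, which is computable in polynomial time. The ties extend to a spanning tree, so $D^q\le Z\le2^{21m}D^q$. Hence $2^{-O(m)}\le\mu^*\le1$.

2. **If the formula is satisfiable, then $\mu\ge\mu^*$.**

   Follow the rail of one true literal in each clause. No tie has both ends on this path, so the path and all the ties together are acyclic. A spanning tree containing them has weight $D^q$ and path length $5m$.

3. **In the other case, $\mu\le\mu^*/4$.**

   A path using no tie selects one literal from each clause. At least $\delta m$ ties have both ends on it. Otherwise, discarding one clause for each conflict would give an assignment failing fewer than $\delta m$ clauses. A tree containing the path must omit those ties. A path that does use a tie has length at least $L$. Therefore

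   $$Z\mu\le2^{21m}\big(D^{q-\delta m}\theta^{5m}+D^q\theta^L\big)\le2^{1-3m}D^q\theta^{5m}\le Z\mu^*/4.$$

4. **The gap can be amplified and turned into a class decision.**

   Join $k$ copies of the unit-weight graph in series. Label one end with class 1, and call the other end $s$. The trees in the copies are independent, so the corresponding expectation for the series is $\mu^k$. Attach a label of class 2 to $s$ by a path of length $n$, where $n$ is the least integer with $\theta^n\le(\mu^*/2)^k$. Then $n=O(km)$ and $N=O(km^3)$.

   A forest either misses one edge of the new path and contains a spanning tree of the series, or contains the whole new path and separates the ends of the series. The number of two-component spanning forests separating those ends, divided by the number of spanning trees, is the effective resistance $\rho\in[1/N,N]$ of the series. Hence

   $$\frac{\mu_1}{\mu_2}=\frac{n\,\mu^k}{\rho\,\theta^n}.$$

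   This ratio is at least $2^k/N$ in the case of step 2, and at most $N^22^{-k}/\theta$ in the case of step 3. Taking $k$ to be a sufficiently large fixed power of $m$ gives the promised gap for all large $m$. ■

## 1.7 Discussion

Two qualifications limit the scope of these hardness results.

First, the posteriors can be approximated to small additive error. A forest can be sampled by the algorithm of Wilson [1996], or in polynomial time by choosing arcs successively with probabilities $Z(G|e)/Z(G)$. By Hoeffding's inequality, $O(\varepsilon^{-2}\log(\sum_iM_i/\delta))$ forests give all posterior entries to within $\varepsilon$, with probability at least $1-\delta$. In Theorem 5, both $\mu_1$ and $\mu_2$ are far below this resolution. Small margins are to be expected when labels are scarce, since under $K_\theta$ the evidence decays exponentially with distance from the labels. CHM resolves its own margins exactly in polynomial time, however small they are.

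Second, cheaper echo-free rules exist if the mixing requirement is dropped. On an undirected graph, inject a unit current at $i$ and ground the labels. Direct each edge that carries current against its flow, weight it by that current, and solve Eq. (1.1) on the resulting acyclic graph. The value at $i$ is echo-free, and it is harmonic for unit matrices. This construction uses a different graph for each test node, so it does not supply a common mixture of Bayes nets.

We have not compared the accuracy of the two rules on data. We also leave open whether $T$ can be approximated efficiently to small relative error, and how Theorem 4 changes on planar graphs.

## 1.8 Conclusions

We have followed the information flow argument for CHM from a chain to an arbitrary graph. Continuity and the three requirements of Section 1.2.1 single out an echo-free rule, which is an average of Bayes nets over spanning forests. Dropping arcs recovers it exactly on the reducible graphs. On general graphs, its exact computation is #P-hard for every set of conditionals that is not forgetful, and a single non-unit matrix among unit matrices already suffices. CHM avoids this cost because it sums over all walks, echoes included, and that sum satisfies a linear system.
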